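\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tH}{\tilde{H}}

\title{On least square projection with Hermite functions of one variable:
an elementary proof of a corrected stability estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least square projection onto the first $K$ Hermite functions
of one variable. The $m$ design points are independent uniform points
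carried to the real line by a logarithmic mapping with parameter $L$.
Tang and Zhou stated that, for every sufficiently large $L$, the scaled
design matrix is within $5/8$ of the identity with probability at least
$1-2m^{-r}$, once $m/\log m$ exceeds a fixed multiple of $(1+r)K$.
We first observe that this statement is false as printed, because $m$ has
to grow with $L$. We then prove the estimate, for the properly normalized
matrix, whenever $L\ge5\sqrt K$ and $m\ge20(2+r)L\sqrt K\log m$. For their
normalization it holds with $200$ in place of $20$. The proof counts points
in intervals and integrates over level sets. It uses no matrix
concentration inequality and no pointwise bound for Hermite functions.
For $L\ge5\sqrt K$, $r\ge1$ and $m\ge36$, the condition on $m$ is also shown
to be necessary up to an absolute constant.
\end{abstract}

\section{Introduction}

A common task in uncertainty quantification is to approximate a function of
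random parameters from a limited number of evaluations. Discrete least
squares is attractive here, since each evaluation needs only one run of an
existing solver. Its reliability depends on the conditioning of the design
matrix. For independent random points this question was studied in
\cite{MNST,CDL}. In particular, Cohen, Davenport and Leviatan \cite{CDL}
combined the matrix Chernoff bound \cite{AW,Tropp} with a pointwise bound
on the basis. Their argument also underlies the later analysis of weighted
sampling, see, e.g., \cite{HD,NJZ,CM}.

For Gaussian parameters, Tang and Zhou \cite{TZ} proposed to expand in
Hermite {\em functions} and to sample at mapped uniform points. Their main
theorem \cite[Theorem 3.2]{TZ}, which also appears in the survey \cite{NZ},
concerns one variable. It says that the number $m$ of points need only be
linear in the dimension $K$, up to a logarithm, if the mapping parameter $L$
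is large enough. The proof follows \cite{CDL}. It needs the matrix Chernoff
bound, a uniform bound on the Hermite functions, a lemma on their decay, and
a separate treatment of the tails of the expected matrix.

Our purpose is to give a simpler proof. The statement has to be corrected
first: it puts no upper limit on $L$, and for large $L$ the points miss the
region where the basis is concentrated. The number of points should be
proportional to $L\sqrt K$. When $L$ is a fixed multiple of $\sqrt K$, at
least $5\sqrt K$, this is the linear rule announced in \cite{TZ}, with a
different constant.

The proof rests on one observation. If $v$ is a combination of Hermite
functions, each level set of $v^2$ is a finite union of intervals, and the
integral over all levels of their number is $\int|vv'|$. It is therefore
enough to know that every interval receives about its share of the points.

The ingredients are classical. Bounding a quadrature error by variation
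times discrepancy is Koksma's inequality \cite[Chapter 2]{KN}. The closest
earlier use of this idea that we know is by Migliorati and Nobile \cite{MN},
who treat polynomial least squares at low-discrepancy points with a
quadratic number of points. Controlling sums of squares through $\int|vv'|$
goes back to Gallagher's proof of the large sieve \cite{Gal}. The geometry of
random points is combined with derivative bounds in \cite{MNST}, and random
points are counted in cells in \cite{FHJU}. Our counting lemma is an
elementary case of the relative deviation bounds of Vapnik and Chervonenkis,
see \cite{Vap} and, for classes of functions, \cite{Por}. What we add is the
use of such a {\em relative} count in Koksma's argument, which gives the
linear rule. We have not found this proof in the literature.

The contents of this note can be summarized in three points.
\begin{itemize}
\item The theorem of \cite{TZ} is false as printed. For $K=1$ it fails, with
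suitable $m$ and $r$, at every admissible $L$.
\item For $L\ge5\sqrt K$, its conclusion holds, with the same threshold $5/8$
and the same probability $2m^{-r}$, if $m\ge C(2+r)L\sqrt K\log m$. Here
$C=200$ for the normalization of \cite{TZ}, and $C=20$ for the natural one.
Our argument also covers all cases obtained by restoring the missing factors
in the proof of \cite{TZ}.
\item For $L\ge5\sqrt K$, $r\ge1$ and $m\ge36$, the conclusion forces
$m\ge\frac1{48}(2+r)L\sqrt K\log m$. In this range only the constant $C$ can
be improved.
\end{itemize}

Section 2 fixes the notation and explains why a correction is needed.
Section 3 proves the stability estimate and then the lower bound. Some
concluding comments are collected in Section 4.

\section{The least square projection}

\subsection{Algebraic formulation}

Let $\tH_j(y)=e^{-y^2/2}H_j(y)$, $j\ge0$, be the Hermite functions,
normalized to be orthonormal in $L^2(\R)$. The norm of this space is written
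$\|\cdot\|$. We recall from \cite[Section 5.5]{Sz} that
\begin{equation}\label{eq:ode}
-\tH_j''+y^2\tH_j=(2j+1)\tH_j .
\end{equation}
Let $\xi_1,\dots,\xi_m$ be independent and uniform in $(-1,1)$. For $L>0$
the design points are
\begin{equation}\label{eq:map}
y_k=\frac L2\log\frac{1+\xi_k}{1-\xi_k},\qquad k=1,\dots,m.
\end{equation}
Since $\xi_k=\tanh(y_k/L)$, their common distribution is
\begin{equation}\label{eq:law}
dP(y)=\frac1{2L}\Big(1-\tanh^2\frac yL\Big)\,dy .
\end{equation}
The normal equations for the projection onto
$V=\mathrm{span}\{\tH_0,\dots,\tH_{K-1}\}$ have the design matrix
\[
\bA=\Big(\sum_{k=1}^m\tH_i(y_k)\tH_j(y_k)\Big)_{i,j=0,\dots,K-1}.
\]
We consider two scalings,
\[
\bG=\frac{2L}{m}\bA,\qquad \hA=\frac Lm\bA=\frac12\bG .
\]
The first is the natural one in view of \eqref{eq:law}. The second is the one
in \cite[(3.13)]{TZ}. If $v=\sum_{j<K}c_j\tH_j$, then $\|v\|$ is the Euclidean
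length of $\bc=(c_0,\dots,c_{K-1})^\top$, and
\begin{equation}\label{eq:form}
\bc^\top\bG\bc=\frac{2L}m\sum_{k=1}^m v(y_k)^2 .
\end{equation}
The spectral norm of a matrix is denoted by $|||\cdot|||$.

\subsection{The estimate of Tang and Zhou: a missing condition}

Let $\tau>0$ be such that $|\tH_j(y)|\le|y|^{-3/2}$ for $j<K$ and $|y|>\tau$.
Theorem 3.2 of \cite{TZ} asserts that, for $r>0$,
\begin{equation}\label{eq:TZ}
\Prob\Big\{|||\hA-\bI|||\ge\frac58\Big\}\le2m^{-r}
\end{equation}
under the conditions
\begin{equation}\label{eq:TZcond}
K\le\frac{2(1-\log2)}{3(1+r)}\,\frac m{\log m},
\qquad L>\max\{3\tau,5\sqrt K\}.
\end{equation}

This cannot be true. Take $K=1$, $r=1$ and $m=100$, so that
\eqref{eq:TZcond} holds for all large $L$. Almost surely no $\xi_k$ is zero,
and then $L\tH_0(y_k)^2\to0$ as $L\to\infty$. Hence $\hA\to0$ almost surely.
The left side of \eqref{eq:TZ} tends to $1$, while the right side is $0.02$.
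The same happens with $\bG$ in place of $\hA$.

The cause is that a factor $L$ is lost in \cite{TZ} when the norms of the
summands of $\hA$ are bounded. In addition, the density $1/2$ of $\xi_k$ is
omitted from the expectation, so it is $\bG$, and not $\hA$, whose mean is
close to $\bI$. We prove the estimate for both matrices.

\section{The Hermite function expansions}

\subsection{Stability}

We begin with a lemma about the points alone. For a set $J\subset\R$, let
$N(J)$ be the number of indices $k$ with $y_k\in J$.

\begin{lemma}\label{lem:count}
Let $0<|\theta|\le\frac12$ and $t>0$. Outside an event of probability at most
$\frac12m(m+1)e^{-t}$, every interval $J$ satisfies
\begin{equation}\label{eq:count}
\theta N(J)\le(e^\theta-1)\,mP(J)+t+1.3 .
\end{equation}
\end{lemma}

\begin{proof}
Cut $\R$ into $m$ intervals of $P$-measure $1/m$, called cells. For a union
$U$ of consecutive cells, $N(U)$ is binomial, so
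\[
\E\,e^{\theta N(U)}=\big(1+(e^\theta-1)P(U)\big)^m\le e^{(e^\theta-1)mP(U)} .
\]
By Markov's inequality, the bound $\theta N(U)\le(e^\theta-1)mP(U)+t$ fails
with probability at most $e^{-t}$. There are $\frac12m(m+1)$ nonempty unions,
and the bound is trivial for the empty one. Suppose that it holds for all of
them.

Given $J$, let $U$ be the union of the cells that meet $J$ if $\theta>0$, and
of the cells contained in $J$ if $\theta<0$. Then
$\theta N(J)\le\theta N(U)$ and $|P(U)-P(J)|\le2/m$. As
$2|e^\theta-1|<1.3$, this gives \eqref{eq:count}.
\end{proof}

The second lemma contains what we need to know about the basis.

\begin{lemma}\label{lem:hermite}
Let $v\in V$ with $\|v\|=1$, and put $a(v)=2L\int v^2\,dP$. Then
\[
\|v'\|\le\sqrt{2K},\qquad 1-\frac{2K}{L^2}\le a(v)\le1 .
\]
\end{lemma}

\begin{proof}
Write $v=\sum_{j<K}c_j\tH_j$. Integration by parts and \eqref{eq:ode} give
\[
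\|v'\|^2+\|yv\|^2=\int v\,(-v''+y^2v)\,dy=\sum_{j<K}(2j+1)c_j^2\le2K .
\]
It remains to insert $0\le\tanh^2(y/L)\le y^2/L^2$ in \eqref{eq:law}.
\end{proof}

We can now state and prove the corrected theorem.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $m\ge2$ and $r>0$, and let the points be given by \eqref{eq:map}
with $L\ge5\sqrt K$. Then
\begin{equation}\label{eq:main}
\Prob\Big\{|||\bG-\bI|||\ge\frac58\Big\}\le2m^{-r},
\end{equation}
provided that
\begin{equation}\label{eq:cond}
L\sqrt K\le\kappa\,\frac m{\log m}\qquad\text{with}\qquad
\kappa=\frac1{20(2+r)} .
\end{equation}
If \eqref{eq:cond} holds with $\kappa/10$ in place of $\kappa$, then the
estimate \eqref{eq:TZ} for $\hA$ holds as well.
\end{theorem}

\begin{proof}
Let $0<\theta\le\frac12$ and $t>0$. By Lemma \ref{lem:count}, outside an
event of probability at most $m(m+1)e^{-t}$, the bound \eqref{eq:count} holds
for all intervals, with both $\theta$ and $-\theta$. We work outside this
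event.

Take any $v=\sum_{j<K}c_j\tH_j$ with $\|v\|=1$. The function $v^2$ is a nonzero
polynomial times $e^{-y^2}$. Thus it vanishes at infinity, and $\R$ splits
into finitely many pieces on which it is strictly monotone. For $u>0$ the set
$\{v^2>u\}$ consists of a finite number $n(u)$ of disjoint bounded intervals.
Except for finitely many $u$, their $2n(u)$ endpoints correspond one to one to
the pieces on which $v^2$ takes the value $u$. The values taken on a piece
fill an interval whose length is the integral of $|(v^2)'|$ over that piece.
Hence
\begin{equation}\label{eq:levels}
\int_0^\infty n(u)\,du=\frac12\int|(v^2)'|\,dy=\int|vv'|\,dy\le\|v'\| .
\end{equation}
Adding \eqref{eq:count} over the $n(u)$ intervals, we get
\[
\pm\theta\,N(\{v^2>u\})\le(e^{\pm\theta}-1)\,mP(\{v^2>u\})+(t+1.3)\,n(u).
\]
Integration over $u>0$ turns this into
\[
\pm\theta\sum_{k=1}^m v(y_k)^2\le(e^{\pm\theta}-1)\,m\int v^2\,dP+(t+1.3)\,\|v'\| .
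\]
Now multiply by $2L/(\theta m)$ and use \eqref{eq:form}. Since
$0.92\le a(v)\le1$ by Lemma \ref{lem:hermite}, we obtain
\begin{equation}\label{eq:key}
0.92\,\frac{1-e^{-\theta}}\theta-\varepsilon
\;\le\;\bc^\top\bG\bc\;\le\;\frac{e^\theta-1}\theta+\varepsilon,
\qquad \varepsilon=\frac{2L(t+1.3)\|v'\|}{\theta m}.
\end{equation}

It remains to choose the parameters. Let $t=(2+r)\log m$, so that
$m(m+1)e^{-t}\le2m^{-r}$. Condition \eqref{eq:cond} reads
$m\ge20L\sqrt K\,t$. It implies $m\ge200\log m$, hence $m>700$, $t>13$ and
$t+1.3\le1.1\,t$. With $\theta=\frac12$ and $\|v'\|\le\sqrt{2K}$ we find
$\varepsilon\le4.4\sqrt2/20<0.325$. Therefore, for every unit vector $\bc$,
\begin{equation}\label{eq:numbers}
\frac38<0.92\cdot0.786-0.325\le\bc^\top\bG\bc\le1.298+0.325<\frac{13}8 .
\end{equation}
This proves \eqref{eq:main}.

If $m\ge200L\sqrt K\,t$, take $\theta=\frac15$ instead. Then
$\varepsilon\le11\sqrt2/200<0.08$, and \eqref{eq:key} gives
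\[
\frac34<0.92\cdot0.906-0.08\le\bc^\top\bG\bc\le1.108+0.08<\frac54 .
\]
The eigenvalues of $\hA=\bG/2$ thus lie in $(\frac38,\frac58)$, and
\eqref{eq:TZ} follows.
\end{proof}

In particular, for $L=5\sqrt K$ the linear rule $m\ge100(2+r)K\log m$ gives
$\mathrm{cond}(\bA)<13/3$ with probability at least $1-2m^{-r}$. The constant
$\tau$ plays no role. Note also that the cells are the images of $m$ equal
subintervals of $(-1,1)$. The exceptional event is therefore the same for all
$K$ and $L$, and these may be chosen, subject to the hypotheses, after the
$\xi_k$ have been drawn.

\begin{remark}\label{rm:repair}
One may also correct the theorem by restoring the lost factors in the proof
of \cite{TZ}. That proof then applies the matrix Chernoff bound, with relative
deviation $\frac12$, to summands of $\bG$ of norm at most $2LK/m$. The upper
tail is $K\exp(-\gamma m/(2LK))$, where $\gamma=\frac32\log\frac32-\frac12$.
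This leads to the condition $m\ge(2/\gamma)(1+r)LK\log m$, with
$2/\gamma>18.4$. For large $K$ it is much more restrictive than
\eqref{eq:cond}. Our argument covers it for every $K$: the estimate
\eqref{eq:main} also holds if
\[
m\ge2,\qquad L\ge5\sqrt K,\qquad m\ge18.4\,(1+r)LK\log m .
\]
Indeed, the relation $\tH_j'=\sqrt{j/2}\,\tH_{j-1}-\sqrt{(j+1)/2}\,\tH_{j+1}$
and the Cauchy--Schwarz inequality give
$\|v'\|^2\le\sum_{j<K}(j+\frac12)=K^2/2$. Also $m\ge92\log m$, so $m>500$.
For $t=(2+r)\log m-0.69$ we then have $m(m+1)e^{-t}\le2m^{-r}$ and
$t+1.3\le2.1(1+r)\log m$. With $\theta=\frac12$ in \eqref{eq:key} we get
$\varepsilon\le4.2\sqrt2/18.4<0.325$, and \eqref{eq:numbers} applies again.
\end{remark}

\subsection{The number of points: a lower bound}

The proof of stability is complete. We now show that the correction has not
given anything away, apart from a constant. The obstruction is a gap in the
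sample around the origin. Lower bounds for polynomial least squares under
Jacobi sampling on an interval can be found in \cite{XZ}.

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $m\ge1$ and $L\ge5\sqrt K$. Then
\begin{equation}\label{eq:lower}
\Prob\Big\{\lambda_{\min}(\bG)<\frac38\Big\}
\ge\frac13\exp\Big(-\frac{8m}{L\sqrt K}\Big).
\end{equation}
Consequently, if $r\ge1$, $m\ge36$ and either \eqref{eq:TZ} or
\eqref{eq:main} holds, then $m\ge\frac1{48}(2+r)L\sqrt K\log m$.
\end{theorem}

\begin{proof}
Let $v\in V$ with $\|v\|=1$, let $b>0$, and put $q=1-\tanh(b/L)$. With
probability $q^m$ no point falls in $[-b,b]$. Given this event, the mean of
\eqref{eq:form} is at most $q^{-1}\int_{|y|>b}v^2\,dy$. By Markov's inequality,
\begin{equation}\label{eq:gap}
\Prob\Big\{\lambda_{\min}(\bG)<\frac38\Big\}
\ge q^m\Big(1-\frac8{3q}\int_{|y|>b}v^2\,dy\Big).
\end{equation}

To find a concentrated $v$ we use a classical device from Gaussian
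quadrature. Let $\ell$ be the even number in $\{K,K+1\}$. The function
$\tH_\ell$ is even and does not vanish at $0$. It solves
$w''+(2\ell+1-y^2)w=0$, and the coefficient is at least $2\ell$ on $[-1,1]$.
This interval contains the consecutive zeros $\pm\pi/\sqrt{8\ell}$ of
$\cos(\sqrt{2\ell}\,y)$. By Sturm's comparison theorem, $\tH_\ell$ has a pair
of zeros $\pm z$ with $0<z^2\le\pi^2/(8\ell)\le\pi^2/(8K)$.

Let $v$ be the multiple of $\tH_\ell/(y^2-z^2)$ with $\|v\|=1$. Its polynomial
factor has degree $\ell-2\le K-1$, so $v\in V$ and $v$ is orthogonal to
$\tH_\ell$. This means that $\int(y^2-z^2)v^2\,dy=0$, i.e., $\|yv\|^2=z^2$.
For $b=4/\sqrt K$ we conclude that
\[
\int_{|y|>b}v^2\,dy\le\frac{z^2}{b^2}\le\frac{\pi^2}{128}<\frac1{12}.
\]
Moreover, $b/L\le0.8$ gives $q>\frac13$, and
$q=2/(1+e^{2b/L})\ge e^{-2b/L}$. Inserting these bounds in \eqref{eq:gap}
yields \eqref{eq:lower}.

If $\lambda_{\min}(\bG)<\frac38$, then both $\bG$ and $\hA$ are at distance
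more than $\frac58$ from $\bI$. Thus either of \eqref{eq:TZ} and
\eqref{eq:main} implies $8m/(L\sqrt K)\ge r\log m-\log6$. For $r\ge1$ and
$m\ge36$, the right side is at least
$\frac r2\log m\ge\frac{2+r}6\log m$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:TZcond} cannot be saved by keeping $L$ close to its
lower limit. Let $K=1$ and let $L\ge5$ be arbitrary. In \eqref{eq:gap} take
$v=\tH_0$ and $b=0.8$. Then $q>0.84$ and
$\int_{|y|>b}v^2\,dy=\mathrm{erfc}(0.8)<0.26$, so the probability is at least
$\frac16(0.84)^m$. On the other hand, for the largest $r$ allowed by
\eqref{eq:TZcond},
\[
2m^{-r}=2m\exp\Big(-\frac23(1-\log2)\,m\Big)<2m\,(0.82)^m .
\]
Hence \eqref{eq:TZ} and \eqref{eq:main} both fail for this $r$ when $m$ is
large.
\end{remark}

\section{Conclusions}

We have corrected the one-dimensional stability theorem of Tang and Zhou and
proved the corrected form by elementary means. The probabilistic input is
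Markov's inequality for a binomial variable. The analytic input is the
differential equation of the Hermite functions, which controls both the
variation of $v^2$ and the bias caused by the mapping. For $L\ge5\sqrt K$,
$r\ge1$ and $m\ge36$, the required number of points is of the exact order
$(2+r)L\sqrt K\log m$.

Two matters are left aside.
\begin{itemize}
\item {\em Constants.} The constant in \eqref{eq:cond} is not optimal. The
matrix Chernoff bound, combined with a bound of order $\sqrt K$ for
$\sum_{j<K}\tH_j^2$, gives a condition of the same order with a smaller
constant, at the price of heavier tools.
\item {\em Other settings.} Like the theorem of \cite{TZ}, our result concerns
Hermite functions of one variable. We make no claim about the Laguerre case.
In several variables the level sets are no longer unions of intervals, and
the argument does not apply as it stands.
\end{itemize}

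\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via
quantum channels, {\em IEEE Trans. Inform. Theory}, 48 (2002), 569--579.

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and
accuracy of least squares approximations, {\em Found. Comput. Math.}, 13
(2013), 819--834; correction, 19 (2019), 239.

\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares
methods, {\em SMAI J. Comput. Math.}, 3 (2017), 181--203.

\bibitem{FHJU} F. Filbir, R. Hielscher, T. Jahn and T. Ullrich,
Marcinkiewicz--Zygmund inequalities for scattered and random data on the
$q$-sphere, arXiv:2303.00045.

\bibitem{Gal} P. X. Gallagher, The large sieve, {\em Mathematika}, 14 (1967),
14--20.

\bibitem{HD} J. Hampton and A. Doostan, Coherence motivated sampling and
convergence analysis of least-squares polynomial chaos regression,
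arXiv:1410.1931.

\bibitem{KN} L. Kuipers and H. Niederreiter, {\em Uniform Distribution of
Sequences}, Wiley, New York, 1974.

\bibitem{MN} G. Migliorati and F. Nobile, Analysis of discrete least squares
on multivariate polynomial spaces with evaluations at low-discrepancy point
sets, {\em J. Complexity}, 31 (2015), 517--542.

\bibitem{MNST} G. Migliorati, F. Nobile, E. von Schwerin and R. Tempone,
Analysis of discrete $L^2$ projection on polynomial spaces with random
evaluations, {\em Found. Comput. Math.}, 14 (2014), 419--456.

\bibitem{NJZ} A. Narayan, J. D. Jakeman and T. Zhou, A Christoffel function
weighted least squares algorithm for collocation approximations,
arXiv:1412.4305.

\bibitem{NZ} A. Narayan and T. Zhou, Stochastic collocation on unstructured
multivariate meshes, arXiv:1501.05891.

\bibitem{Por} F. Portier, A uniform relative deviation inequality for
VC-subgraph classes, arXiv:2607.11719.

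\bibitem{Sz} G. Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed., Amer. Math.
Soc., Providence, 1975.

\bibitem{TZ} T. Tang and T. Zhou, On discrete least square projection in
unbounded domain with random evaluations and its application to parametric
uncertainty quantification, arXiv:1403.6579. All statements and numbers
quoted here refer to the arXiv version.

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random
matrices, {\em Found. Comput. Math.}, 12 (2012), 389--434.

\bibitem{Vap} V. N. Vapnik, {\em Statistical Learning Theory}, Wiley, New York,
1998.

\bibitem{XZ} Z. Xu and X. Zhang, Stability of least squares approximation
under random sampling, arXiv:2407.10221.

\end{thebibliography}

\end{document}
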